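# Limits of data-driven kernel designs: A lower bound and a barrier for two-layered kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layered kernels compose a radial kernel with a matrix that is trained by regularized cross validation on mini-batches. We ask how far any matrix can reduce this loss, and whether training leads to the active subspace of the target. We consider Matérn kernels of any smoothness $\nu>0$ in dimension $d\ge2$ and a fixed Tikhonov parameter $\lambda>0$. The loss is the expected one for $m$ noise-free uniform samples of an affine function that has nonzero mean and depends on all coordinates. On the unit ball, its infimum over all matrices has the exact order $m^{-1-1/(D+2\nu)}$ with $D=(d+1)/2$, although there is only one active direction. On the unit cube we prove such a lower bound with $D>\sqrt{d/2}$. There the best matrix of rank one gives $D=d$, like the standard kernel. Moreover, for large $m$, every continuous descent path from the identity on the cube keeps a condition number that is bounded independently of $m$ and of the training time. For $d\ge4$, a matrix of rank two beats both these paths and all matrices of rank one by a power of $m$.

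## 1 Introduction

The accuracy of a kernel model depends on the metric of the input space, and it is natural to learn this metric from data. Wenzel, Marchetti and Perracchione [1] do so with two-layered kernels $\Phi(A(x-y))$. They train the matrix $A$ on a regularized cross validation error of mini-batches, and then select centers greedily.

For a Matérn kernel of smoothness $\nu$ and $n$ well distributed centers, they prove the interpolation rate $n^{-\nu/d}$ if $A$ has full rank. The rate improves to $n^{-\nu/d_{\rm eff}}$ if $A$ has rank $d_{\rm eff}$ and the target is constant along its null space [1, Theorems 3.2 and 3.3]. In their experiments, training approximately finds such a matrix for a ridge function on $[0,1]^5$. For less successful cases they suggest larger batches [1, Section 4].

As far as the training is concerned, mini-batch criteria go back to kernel flows [2]. Recovery of the relevant subspace is proved in [3, 4] for global minimizers of regularized training objectives, and the landscape of such an objective is studied in [5]. These objectives differ from the prediction error that cross validation estimates.

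Regarding convergence rates, Wenzel and Santin [6] characterize the interpolation rate for each fixed invertible matrix through Mercer expansions. Scalar length scales are analyzed in [7], and upper bounds for an adapted metric are given in [8]. We know of no lower bound for a fixed smooth target that covers all matrices, including singular ones and those that change with the sample size.

The effects below come from the boundary. Its influence is classical for smoothing splines [9] and surface splines [10], and layers caused by a vanishing density are studied in [11]. Here the point is how this influence depends on the matrix.

Let $\mathcal L_m(A)$ be the expected loss for training folds of size $m$, and write
$$\mathcal R_D(m)=m^{-1-1/(D+2\nu)} .$$
We fix $\lambda>0$ and use noise-free uniform samples of an affine target as in Assumption 2.1, for instance $x_1+\dots+x_d$ on $[0,1]^d$. In this setting our main contributions are:

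1. **A lower bound for all matrices** (Theorem 3.2). We have $\inf_A\mathcal L_m(A)\ge c\,\mathcal R_D(m)$, with $D=(d+1)/2$ on the ball and $D=\lfloor\sqrt{d/2}\rfloor+1$ on the cube. The bound on the ball is sharp.
2. **A barrier for the optimization** (Theorem 4.3). On the cube and for large $m$, continuous descent paths from the identity stay in a compact set of invertible matrices that does not depend on $m$. Large batches therefore keep the descent away from the rank reduction used in [1, Theorem 3.3].
3. **A rank that exceeds the active dimension** (Corollary 5.2). On the cube, the best matrix of rank one has a loss of order $\mathcal R_d(m)$, as does the identity. For $d\ge4$, a matrix of rank two is better by a power of $m$.

These statements concern the expected loss and the number of samples. They do not bound the number of greedy centers, and they do not cover $\lambda=0$. They are asymptotic in $m$, so they do not contradict the experiments of [1] with batch size 64.

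Section 2 fixes the setting and collects standard tools. Section 3 proves the lower bound, and Section 4 the barrier. Section 5 gives the examples of reduced rank, and Section 6 concludes.

## 2 Background information

### 2.1 Two-layered kernels and their loss function

Let $d\ge2$, $\nu>0$ and $\tau=\nu+d/2$. The domain $\Omega$ is the closed unit ball or the cube $[0,1]^d$, and $\mathsf P$ is its uniform distribution. We normalize the Matérn function by
$$\int\Phi(x)e^{-ix\cdot\xi}dx=(1+|\xi|^2)^{-\tau}.$$
A different constant factor only rescales $\lambda$. The case $\nu=1/2$ is the exponential kernel used in the experiments of [1].

We write $\|U\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat U|^2$, with the unitary Fourier transform. For $A\in\mathbb R^{d\times d}$, the native space $N_A$ of $\Phi(A(x-y))$ consists of the functions $u=U\circ A$ with $U\in H^\tau(\mathbb R^d)$. Its norm $\|u\|_A$ is the least possible $\|U\|_{H^\tau}$.

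The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_d$, and we put $a=\max\{1,\sigma_1\}$. The function $\Phi$ is positive, radially decreasing and integrable on lines. Projecting onto the first right singular vector therefore gives
$$\iint\Phi(A(x-y))\,d\mathsf P(x)\,d\mathsf P(y)\le C/a. \tag{1}$$

Fix $\lambda>0$. For a finite set $X\subset\Omega$, the regularized kernel model $s_X$ minimizes
$$\sum_{x\in X}(f(x)-u(x))^2+\lambda\|u\|_A^2 ,\qquad u\in N_A. \tag{2}$$
Let $\mathsf K_X$ be the kernel matrix and $f_X$ the vector of values. The residual of $s_X$ on $X$ is $r=\lambda(\mathsf K_X+\lambda I)^{-1}f_X$, and the minimum in Eq. (2) equals $f_X^\intercal r$.

For $m$ independent points $X$ with distribution $\mathsf P$, define
$$\mathcal L_m(A)=\mathbb E\int(f-s_X)^2\,d\mathsf P .$$
This is the expectation, per point, of the $k$-fold loss of [1, Section 3.3] with $m=n_{\rm batch}(1-1/k)$. It is continuous in $A$.

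By Rippa's formula [12], $r_i$ equals the $i$-th leave-one-out error times $\lambda((\mathsf K_X+\lambda I)^{-1})_{ii}\in(0,1]$. For a sample of $m+1$ points it follows that
$$\mathbb E|r|^2\le(m+1)\mathcal L_m(A). \tag{3}$$

**Assumption 2.1.** The target is $f(x)=w_0+w\cdot x$ and has nonzero mean on $\Omega$. On the ball $w\ne0$, and on the cube $w_i\neq0$ for all $i$.

Constants $c,C>0$ may depend on $d,\nu,\lambda$ and $f$, but never on $m$. They depend on $A$ only through a bound that is stated explicitly.

### 2.2 Local estimates and sampling

Let $|U|_{H^\tau(B)}$ be the Sobolev–Slobodeckij seminorm of order $\tau$ on a ball $B$. Over balls with bounded overlap, the squares of these seminorms sum to at most $C\|U\|_{H^\tau}^2$.

**Lemma 2.2.** *Let $G\subset\Omega$ be convex with positive volume, and let $AG$ lie in a ball $B$ of radius $\rho$. If $S\subset G$ and $|S|\ge2^{-d}|G|$, then $u=U\circ A$ satisfies*
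$$\sup_Gu^2\le C\Big(|G|^{-1}\int_Su^2+\rho^{2\nu}|U|_{H^\tau(B)}^2\Big).$$

**Proof.** The Bramble–Hilbert lemma [13] and the Sobolev embedding give a polynomial $p$ of degree less than $\tau$ with $\|U-p\|_{L_\infty(B)}\le C\rho^\nu|U|_{H^\tau(B)}$. Put $q=p\circ A$. On a set $S'\subset S$ with $|S'|\ge|S|/2$ we have $q^2\le2|S|^{-1}\int_Sq^2$. The Remez inequality for convex bodies [14] states that
$$\sup_G|q|\le(4d|G|/|S'|)^{\deg q}\sup_{S'}|q|.$$
The triangle inequality completes the proof. ∎

For $0<\eta\le1$ put $\|u\|_{A,\eta}^2=\int u^2d\mathsf P+\eta\|u\|_A^2$.

**Lemma 2.3.** *With $M=C\min\{\eta^{-1},(a^{2\nu}/\eta)^{d/(2\tau)}\}$ we have $\sup_\Omega u^2\le M\|u\|_{A,\eta}^2$. Let $S\subset\Omega$ be measurable, let $0<\epsilon<1$, and let $X$ consist of $n$ independent uniform points. With probability at least $1-Cn^2e^{-c\epsilon^2n/M}$,*
$$\Big|\frac1n\sum_{x\in X\cap S}u(x)^2-\int_Su^2d\mathsf P\Big|\le\epsilon\|u\|_{A,\eta}^2\qquad\text{for all }u\in N_A .$$

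**Proof.** The first bound in $M$ follows from $u(x)^2\le\Phi(0)\|u\|_A^2$. For the second, let $h=(\eta a^{-2\nu})^{1/(2\tau)}$, and use Lemma 2.2 with $G=S=\Omega\cap B(x,h)$ and $\rho=ah$.

Now let $Y_1,\dots,Y_n$ be independent copies of a vector $Y$ in a separable Hilbert space, with $\|Y\|^2\le M$ and $\|\mathbb E\,Y\otimes Y\|\le1$. By [15], the inequality $\|\frac1n\sum Y_i\otimes Y_i-\mathbb E\,Y\otimes Y\|\le\epsilon$ holds with the stated probability. Apply this to the representer of $u\mapsto1_S(x)u(x)$ in the norm $\|\cdot\|_{A,\eta}$. ∎

Let $u_\gamma$ minimize $\int(f-u)^2d\mathsf P+\gamma\|u\|_A^2$, and put $\mathcal B_\gamma(A)=\int(f-u_\gamma)^2d\mathsf P$. The following comparison uses a standard argument, see e.g. [16].

**Lemma 2.4.** *Let $f$ be bounded and $\gamma=\lambda/m$. Uniformly for $\sigma_1\le R$,*
$$\mathcal L_m(A)^{1/2}=(1+o(1))\,\mathcal B_\gamma(A)^{1/2}+O(m^{-2}).$$

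**Proof.** Put $e=f-u_\gamma$ and $\phi=s_X-u_\gamma$. The two normal equations give
$$\frac1m\sum_X\phi\psi+\gamma\langle\phi,\psi\rangle_A=\frac1m\sum_Xe\psi-\int e\psi\,d\mathsf P\qquad(\psi\in N_A).$$
Use Lemma 2.3 with $\eta=\gamma$, $S=\Omega$ and $\epsilon=1/2$. Then $M/m\le Cm^{-\nu/\tau}$.

The right side is a mean of independent centered functionals of $\psi$. Its squared norm with respect to $\|\cdot\|_{A,\gamma}$ has expectation at most $M\mathcal B_\gamma/m$. On the event of Lemma 2.3, the choice $\psi=\phi$ bounds $\|\phi\|_{A,\gamma}$ by twice this norm. On the complement we use $\sup\phi^2\le Cm$, which follows by comparing both minimizers with $u=0$. Hence
$$\mathbb E\int\phi^2d\mathsf P\le Cm^{-\nu/\tau}\mathcal B_\gamma+O(m^{-4}).\qquad∎$$

## 3 A lower bound for all matrices

We remove a thin layer from $\Omega$ and translate what remains. The translation changes the target by a constant, which forces the expected minimum in Eq. (2) to change. On the other hand, the removal changes this minimum only by a multiple of the cross validation error.

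There are three cases:

- **(i)** $\Omega$ is the ball, $A$ is arbitrary, and $D=(d+1)/2$.
- **(ii)** $\Omega$ is the cube, $A$ is arbitrary, and $D=\lfloor\sqrt{d/2}\rfloor+1$.
- **(iii)** $\Omega$ is the cube, $\operatorname{rank}A\le1$, and $D=d$.

Changing the sign of $f$ and reflecting coordinates, we may assume that $f$ has positive mean, and that $w_i>0$ on the cube.

### 3.1 Removing a boundary layer

For the ball, let $\Omega_\delta$ be the concentric ball of radius $1-\delta$, and let $t=\delta w/|w|$. For the cube, let $\Omega_\delta=\{x\in\Omega:x_i\le1-\delta\}$ and $t=\delta e_i$, with an index $i$ that will depend on $A$. In both cases $\Omega_\delta$ is centrally symmetric, $\Omega_\delta+t\subset\Omega$, and $w\cdot t\ge c\delta$.

**Lemma 3.1.** *In the cases (i)–(iii), and for a suitable index $i$ on the cube,*
$$\int_\Omega u^2\le C\Big(\int_{\Omega_\delta}u^2+a^{2\nu}\delta^{D+2\nu}\|u\|_A^2\Big),\qquad u\in N_A,\quad0<\delta\le\tfrac14 .$$

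**Proof.** For $z\in\Omega$ let $\rho_z=\operatorname{dist}(Az,A\Omega_{2\delta})\le2a\delta$. If this distance is zero, put $\rho_z=\delta^{1+D/(2\nu)}$ instead. Define
$$B_z=\overline B(Az,\rho_z),\qquad G_z=\{x\in\Omega:Ax\in B_z\}.$$
The convex set $G_z$ contains a point $y\in\Omega_{2\delta}$. Hence $(y+G_z)/2\subset G_z\cap\Omega_\delta$, and Lemma 2.2 gives
$$\int_{G_z}u^2\le C\Big(\int_{G_z\cap\Omega_\delta}u^2+|G_z|\rho_z^{2\nu}|U|_{H^\tau(B_z)}^2\Big).$$
By the Besicovitch covering theorem, countably many $B_z$ cover $A\Omega$ with bounded overlap. Summing over them proves the lemma, provided that $|G_z|\le C\delta^D$ whenever $Az\notin A\Omega_{2\delta}$.

For such a $z$ we have $|A(z-y)|=\rho_z$. Put $v=A^\intercal\theta$ with the unit vector $\theta=A(z-y)/\rho_z$. Since $Ay$ is the point of $A\Omega_{2\delta}$ nearest to $Az$,
$$v\cdot y=\max_{x\in\Omega_{2\delta}}v\cdot x,\qquad v\cdot x\ge v\cdot y\ \text{ on }G_z,\qquad v\cdot(z-y)=\rho_z .$$
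On the ball, $G_z$ therefore lies in a cap of height $2\delta$. Such a cap has volume at most $C\delta^{(d+1)/2}$, which proves (i).

On the cube,
$$\rho_z\le\max_\Omega v\cdot x-\max_{\Omega_{2\delta}}v\cdot x=2\delta\max\{v_i,0\}.$$
Thus $v_i>0$. The width of $G_z$ is at most $2\delta v_i/|v_j|$ in the $j$-th coordinate, and at most $4\delta v_i/\sigma_j$ along the $j$-th right singular vector. With $\epsilon=1/(3d)$, it suffices to find $i$ such that every $v=A^\intercal\theta$ with $|\theta|=1$ and $v_i>0$ satisfies
$$\#\{j:|v_j|\ge\epsilon v_i\}\ge D\qquad\text{or}\qquad\sigma_D\ge\epsilon v_i. \tag{4}$$
In case (iii), all these $v$ are multiples of one vector. We choose $i$ where this vector is smallest in modulus.

In case (ii), suppose that each $i$ has a vector $v^i$ violating Eq. (4). Let $\Gamma$ be the matrix with rows $v^i/v_i^i$. Its diagonal entries are 1, and each row has at most $D-2$ other entries of modulus at least $\epsilon$. Each row is also within distance $\epsilon$ of the span of the first $D-1$ right singular vectors of $A$.

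Join $i\ne j$ if $|\Gamma_{ij}|\ge\epsilon$ or $|\Gamma_{ji}|\ge\epsilon$. This graph has at most $d(D-2)$ edges. By Turán's theorem it has an independent set of size at least $d/(2D-3)$, which exceeds $D-1$ because $d\ge2(D-1)^2$.

In operator norm, the corresponding principal submatrix of $\Gamma$ is within $d\epsilon$ of the identity. It is also within $\sqrt d\,\epsilon$ of a matrix of rank at most $D-1$. This is impossible, since $d\epsilon+\sqrt d\,\epsilon<1$. ∎

### 3.2 Convergence analysis

**Theorem 3.2.** *Let $\lambda>0$ and let Assumption 2.1 hold. In each of the cases (i)–(iii) there are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and all matrices of that case,*
$$\mathcal L_m(A)\ge c\,m^{-1-1/(D+2\nu)}.$$

**Proof.** Let $X$ consist of $n=m+1$ independent uniform points. For $S\subset\Omega$ and $Y=X\cap S$, put
$$J_S(g,h)=\mathbb E\big[\lambda g_Y^\intercal(\mathsf K_Y+\lambda I)^{-1}h_Y\big],\qquad J_S(g)=J_S(g,g).$$
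Then $J_S(f)$ is the expected minimum in Eq. (2) for the set $Y$, so it increases with $S$.

If $S$ is symmetric about a point $x_S$, reflection in this point preserves $\mathsf K_Y$ and the law of $Y$. Thus
$$J_S(f,1)=f(x_S)J_S(1),\qquad J_S(f)\ge f(x_S)^2J_S(1). \tag{5}$$
If $\mathsf P(S)\ge c$, two applications of the Cauchy–Schwarz inequality and Eq. (1) give
$$J_S(1)\ge\frac{\lambda(\mathbb E|Y|)^2}{\mathbb E[1^\intercal(\mathsf K_Y+\lambda I)1]}\ge c\min\{a,m\}. \tag{6}$$

Suppose first that $a\ge\sqrt m$. By Eqs. (3), (5) and (6),
$$c\sqrt m\le J_\Omega(f)=\mathbb E[f_X^\intercal r]\le Cn\,\mathcal L_m(A)^{1/2}.$$
Hence $\mathcal L_m(A)\ge c/m$, which is more than we claim.

Now let $a<\sqrt m$, and set
$$\alpha=D+2\nu,\qquad\delta=(ma^{2\nu})^{-1/\alpha},\qquad\eta=a^{D/\alpha}/m .$$
For large $m$, the value of $f$ at the center of $\Omega_\delta$ is at least half its mean on $\Omega$. The set $X\cap(\Omega_\delta+t)$ has the same law as $(X\cap\Omega_\delta)+t$. Therefore Eqs. (5) and (6) yield
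$$J_\Omega(f)\ge J_{\Omega_\delta+t}(f)=J_{\Omega_\delta}(f+w\cdot t)\ge J_{\Omega_\delta}(f)+c\,\delta a. \tag{7}$$

We next bound the same difference from above. Since $a^{2\nu}\delta^\alpha\le\eta$, Lemma 3.1 gives
$$\|u\|_{A,\eta}^2\le C_0\Big(\int_{\Omega_\delta}u^2d\mathsf P+\eta\|u\|_A^2\Big).$$
The number $M$ of Lemma 2.3 is at most $Cm^{1-c}$. Indeed, its first bound gives $Cm^{1-D/(2d\alpha)}$ if $a\ge m^{1/(2d)}$, and its second bound gives $Cm^{(d+\nu)/(d+2\nu)}$ otherwise.

Apply Lemma 2.3 to $\Omega$ and $\Omega_\delta$ with $\epsilon=1/(2C_0)$, and write $X'=X\cap\Omega_\delta$. Outside an event whose probability decays faster than every power of $m$,
$$\sum_Xu^2\le\Theta\Big(\sum_{X'}u^2+\lambda\|u\|_A^2\Big)\quad\text{for all }u\in N_A,\qquad\Theta=Ca^{D/\alpha}. \tag{8}$$

Evaluate the functional of Eq. (2) for $X'$ at $s_X+u$. By the optimality of $s_X$, its value is
$$f_X^\intercal r+\sum_{X'}u^2+\lambda\|u\|_A^2+\sum_{X\setminus X'}(2ru-r^2).$$
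Under Eq. (8), this is at least $f_X^\intercal r-(1+\Theta)|r|^2$. On the exceptional event we use $f_X^\intercal r\le Cn$. Taking expectations and using Eq. (3),
$$J_\Omega(f)-J_{\Omega_\delta}(f)\le Ca^{D/\alpha}m\,\mathcal L_m(A)+o(m^{-1/\alpha}).$$
Finally, $\delta a=a^{D/\alpha}m^{-1/\alpha}$, so comparison with Eq. (7) proves the theorem. ∎

The matrix in Theorem 3.2 may depend on $f$ and $m$. In particular, knowing the active direction does not help to beat the bound.

## 4 Optimization on the unit cube

In this section $\Omega=[0,1]^d$, and $A$ ranges over the compact set
$$\mathcal A_R=\{A:R^{-1}\le\sigma_d\le\sigma_1\le R\}.$$
Constants may depend on $R$. Until Subsection 4.3, the target is any real $f\in H^{\tau+1}(\mathbb R^d)$. An affine target is cut off away from $\Omega$.

### 4.1 Analysis of the minimum-norm extension

This subsection is also valid for $d=1$. Write $T_h$ for the Fourier multiplier with symbol $h$, and put $\langle g,u\rangle=\int\overline{\hat g}\,\hat u$. Then $N_A=H^\tau(\mathbb R^d)$ and
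$$\|u\|_A^2=\langle Lu,u\rangle,\qquad L=T_\omega,\qquad\omega(\xi)=|\det A|\,(1+|A^{-\intercal}\xi|^2)^\tau .$$
Let $F$ be the function of least norm that equals $f$ on $\Omega$. The distribution $\mu=LF$ annihilates every $u\in H^\tau$ that vanishes on $\Omega$.

Choose smooth functions $\chi_0,\chi_1$ on $\mathbb R$ with $\chi_0^2+\chi_1^2=1$, $\chi_0=0$ on $[2/3,\infty)$ and $\chi_1=0$ on $(-\infty,1/3]$. For a vertex $z\in\{0,1\}^d$, put $\chi_z(x)=\prod_i\chi_{z_i}(x_i)$. Let $Q_z$ be the orthant with apex $z$ that contains $\Omega$. Then $\sum_z\chi_z^2=1$ and $Q_z\cap\operatorname{supp}\chi_z\subset\Omega$. Define
$$v_z=\chi_z(F-f),\qquad\mu_z=\chi_z\mu,\qquad g_z=Lv_z-\mu_z,\qquad dW_z=\omega|\hat v_z|^2d\xi .$$
The function $v_z$ vanishes on $Q_z$, and $\mu_z$ annihilates all functions with this property. The measure $W_z$ is finite and even.

By the standard symbolic calculus, the commutator of $L^s$ with $\chi_z$ has order $2s\tau-1$, uniformly on $\mathcal A_R$. Since $g_z=[L,\chi_z](F-f)-\chi_zLf$,
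$$\|v_z\|_{H^\tau}+\|g_z\|_{H^{1-\tau}}\le C\|f\|_{H^{\tau+1}}. \tag{9}$$

The next lemma combines the translation method of [17] with an identity of Pohozaev type, compare [18]. Its mixed estimate shows that edges and vertices are less singular than facets. For operators of integer order, related facts are known from the theory of corner singularities [19].

**Lemma 4.1.** *Put $q_{z,i}=-2(-1)^{z_i}\langle g_z,\partial_iv_z\rangle$. There is $\vartheta\in(1/2,3/4]$ such that the following holds uniformly on $\mathcal A_R$.*

- **(a)** *$W_z(|\xi|>s)\le C/s$ for all $s>0$, and $\int|\xi_i\xi_j|^\vartheta dW_z\le C$ for $i\ne j$.*
- **(b)** *$q_{z,i}\ge0$, and $V_z(t):=\int|e^{it\cdot\xi}-1|^2dW_z=\sum_iq_{z,i}|t_i|+O(|t|^{2\vartheta})$ as $t\to0$.*
- **(c)** *$\sum_zq_{z,i}\ge2|\langle\mu,\partial_if\rangle|$.*

**Proof.** For (a) and (b), we reflect coordinates so that $z=0$, and drop this index. For $s\ge0$ the function $v(\cdot+se_i)$ vanishes on $Q$. Hence
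$$V(se_i)=-2\langle Lv,v(\cdot+se_i)-v\rangle=-2\langle g,v(\cdot+se_i)-v\rangle\le Cs .$$
Averaging this inequality over $s$ gives the tail bound in (a). It also gives $\|v(\cdot+se_i)-v\|_{H^\tau}\le C\sqrt s$, and thus
$$\|v(\cdot+se_i)-v-s\partial_iv\|_{H^{\tau-1}}\le Cs^{3/2}.$$
Since $V$ is even and nonnegative, we obtain
$$V(se_i)=q_i|s|+O(|s|^{3/2}),\qquad q_i\ge0. \tag{10}$$

*The mixed estimate.* We treat the pair $(1,2)$. Call a function of one variable *causal* if it is bounded and holomorphic in the upper half-plane. By the Paley–Wiener theorem, a causal multiplier in $\xi_i$ preserves vanishing on $Q$, and also vanishing on $\{x_i\ge0\}$. The latter property is also preserved by multipliers that do not depend on $\xi_i$.

For $\epsilon>0$ and $\vartheta\in(1/2,3/4]$ put
$$b(s)=\frac{-is}{1-i\epsilon s},\qquad h(\xi)=b(\xi_1)^{\vartheta/2}b(\xi_2)^{\vartheta/2}.$$
The function $b$ is causal and has positive real part in the upper half-plane. For $s>0$ we have $|b(s)|\le s$, $\arg b(s)\in(-\pi/2,0)$ and $b(-s)=\overline{b(s)}$. Define the finite numbers
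$$I_\pm=\int_{\pm\xi_1\xi_2>0}|h|^2dW,\qquad I=I_++I_- .$$
The function $u=T_hv$ vanishes on $Q$, and $\|u\|_{H^\tau}\le CI^{1/2}$. Moreover $|h|\le|\xi|^\vartheta$, so Eq. (9) gives $\|T_{|h|}g\|_{H^{-\tau}}\le C$. The constants here and below do not depend on $\epsilon$ or $\vartheta$.

Since $T_hu$ vanishes on $Q$, we have $|\int h^2dW|=|\langle g,T_hu\rangle|\le CI^{1/2}$. The argument of $h^2$ has modulus at most $3\pi/8$ where $\xi_1\xi_2<0$, and at most $\vartheta\pi$ elsewhere. Taking real parts gives
$$\cos(3\pi/8)\,I_-\le\pi(\vartheta-\tfrac12)I_++CI^{1/2}. \tag{11}$$

For a converse bound, let $E_i$ be the Hestenes extension from $\{x_i\ge0\}$, that is, a combination of reflections in $x_i$ that is bounded on $H^\tau$. These operators commute, and $E_1\cdots E_du=0$. Therefore $u=\sum_iu^i$, where
$$u^i=(1-E_i)E_1\cdots E_{i-1}u$$
vanishes on $\{x_i\ge0\}$ and satisfies $\|u^i\|_{H^\tau}\le CI^{1/2}$.

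Let $\pi_j$ be the indicator of $\{\xi_j>0\}$. Then
$$\int h^2\pi_1\pi_2\,dW=\langle g,T_{h\pi_1\pi_2}u\rangle+\sum_i\langle\mu,T_{h\pi_1\pi_2}u^i\rangle .$$
The first term is at most $CI^{1/2}$ in modulus, and the terms with $i\ge3$ are zero. The function $T_{h\pi_2}u^1$ vanishes on $\{x_1\ge0\}$. Using $\mu=Lv-g$, we get
$$|\langle\mu,T_{h\pi_1\pi_2}u^1\rangle|=|\langle\mu,T_{h(1-\pi_1)\pi_2}u^1\rangle|\le C(I_-^{1/2}+1)I^{1/2}.$$
The term with $i=2$ is bounded in the same way.

Where $\pi_1\pi_2=1$, the argument of $h^2$ lies in $[-3\pi/4,0]$. As $W$ is even, $|\int h^2\pi_1\pi_2\,dW|\ge\cos(3\pi/8)I_+/2$. It follows that $I_+\le C(I_-+1)$.

For $\vartheta$ close to $1/2$, this inequality and Eq. (11) imply $I\le C$. Letting $\epsilon\to0$ proves (a) by Fatou's lemma.

Part (b) follows from (a), Eq. (10) and the inequality
$$\Big|1-\cos\sum_iy_i-\sum_i(1-\cos y_i)\Big|\le C\sum_{i<j}\min\{1,|y_i|\}\min\{1,|y_j|\}\le C\sum_{i<j}|y_iy_j|^\vartheta .$$

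*Part (c).* Put $\Delta_su=u(\cdot+se_i)-u(\cdot-se_i)$. For real $u$ we have $\langle Lu,\Delta_su\rangle=0$. In $H^\tau$,
$$\Delta_sv_z=\chi_z\Delta_s(F-f)+2s(\partial_i\chi_z)(F-f)+o(s),$$
and $\mu_z$ annihilates the middle term. Consequently
$$-\langle\mu,\Delta_sf\rangle=\langle\mu,\Delta_s(F-f)\rangle=\sum_z\langle\mu_z,\Delta_sv_z\rangle+o(s)=-\sum_z\langle g_z,\Delta_sv_z\rangle+o(s).$$
Dividing by $s$ and letting $s\to0$ gives $2\langle\mu,\partial_if\rangle=-\sum_z(-1)^{z_i}q_{z,i}$. This proves (c). ∎

### 4.2 The loss function for large batches

We first record a duality, for a general bounded density $p$ on $\Omega$ in place of the uniform one. Let $\|g\|_*^2=\int|\hat g|^2/\omega$. For real $\tilde\mu$ supported in $\Omega$ and real $\phi\in H^\tau$, put
$$\mathcal P(\tilde\mu)=\|\mu-\tilde\mu\|_*^2+\gamma\int_\Omega\frac{\tilde\mu^2}p,\qquad\mathcal D(\phi)=2\langle\mu,\phi\rangle-\|\phi\|_A^2-\frac1\gamma\int_\Omega\phi^2p .$$
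The Cauchy–Schwarz inequality gives $\mathcal D(\phi)\le\mathcal P(\tilde\mu)$. By the normal equation, equality holds for $\phi=F-u_\gamma$ and $\tilde\mu=Lu_\gamma=p(f-u_\gamma)/\gamma$.

Call the common value $\Psi(\gamma)$. As a minimum of affine functions of $\gamma$, it is concave, and
$$\mathcal B_\gamma/\gamma^2\ \text{ is a supergradient of }\Psi\text{ at }\gamma,\qquad\mathcal B_\gamma\le\gamma\Psi(\gamma). \tag{12}$$

We return to $p=1$ and $d\ge2$, so that $\tau>1$. The following auxiliary result is a version of the boundary bias expansion of [9]. We need it on a domain with edges and uniformly in $A$, so we give a proof.

**Proposition 4.2.** *There is $c_\tau>0$, depending only on $\tau$, such that uniformly on $\mathcal A_R$ as $\gamma\to0$,*
$$\mathcal B_\gamma(A)=\frac{c_\tau}{2\tau}\,\gamma^{1+1/(2\tau)}\big(\Lambda(A)+o(1)\big),$$
*where*
$$\Lambda(A)=\sum_{z,i}q_{z,i}\,\ell_i,\qquad\ell_i=|\det A|^{1/(2\tau)}|A^{-\intercal}e_i|.$$

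**Proof.** Put $\delta=\gamma^{1/(2\tau)}$. By Eq. (9), $\Lambda$ is bounded on $\mathcal A_R$. By Eq. (12) and concavity, it suffices to show that $\Psi(\gamma)=\delta(c_\tau\Lambda(A)+o(1))$ uniformly. By compactness, we may consider a sequence $\gamma\to0$ along which the matrices and all $q_{z,i}$ converge.

*A scaling limit.* Let $\psi_\delta$ be continuous with $|\psi_\delta(\zeta)|\le C\min\{1,\delta^2+|\zeta|^2\}$, and let $\psi_\delta\to\psi$ locally uniformly on $\mathbb R^d\setminus\{0\}$. We claim that
$$\frac1\delta\int\psi_\delta(\delta\xi)\,dW_z=\sum_i\frac{q_{z,i}}{2\pi}\int_{\mathbb R}\psi(se_i)\frac{ds}{s^2}+o(1). \tag{13}$$
The images of $W_z/\delta$ under $\xi\mapsto\delta\xi$ have total mass $O(1/\delta)$, and they give mass at most $C/s$ to $\{|\zeta|>s\}$. Hence they have vague subsequential limits on $\mathbb R^d\setminus\{0\}$, and the integrals in Eq. (13) converge along with them.

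By Lemma 4.1(b), every such limit integrates $|e^{it\cdot\zeta}-1|^2$ to the limit of $\sum_iq_{z,i}|t_i|$. The same is true for the measure on the coordinate axes that appears in Eq. (13). Both measures are even, so they agree by the uniqueness of the Lévy–Khintchine representation.

*A Wiener–Hopf factor.* Define the causal function
$$\beta(y)=\exp\Big(-\frac y{2\pi i}\int_{\mathbb R}\frac{\log(1+|s|^{2\tau})}{s(s-y)}\,ds\Big),\qquad\operatorname{Im}y>0 .$$
The function $\log(1+|s|^{2\tau})/s$ is Lipschitz and decays at infinity, so the integral is bounded and continuous up to the real line. There we have
$$|\beta(s)|^2=\frac1{1+|s|^{2\tau}},\qquad\beta(-s)=\overline{\beta(s)},\qquad|1-\beta(s)|\le C|s| .$$
The Poisson formula also gives $|1/\beta(y)|\le C|y+i|^\tau$. Note that
$$2-2\operatorname{Re}\beta=|1-\beta|^2+|s|^{2\tau}|\beta|^2\le C\min\{1,s^2\},$$
and put $c_\tau=\frac1{2\pi}\int(2-2\operatorname{Re}\beta)\,s^{-2}ds$.

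At the vertex $z$, let $\beta_i(\xi)=\beta((-1)^{z_i}\delta\ell_i\xi_i)$, and abbreviate $\Lambda_z=\sum_iq_{z,i}\ell_i$. The symbol
$$\gamma\,\omega(\zeta/\delta)=|\det A|(\delta^2+|A^{-\intercal}\zeta|^2)^\tau$$
converges locally uniformly, and its limit at $\zeta=se_i$ is $|\ell_is|^{2\tau}$.

We combine local constructions by means of the commutator bound. Together with $\sum_z\chi_z^2=1$, it gives
$$\Big\|\sum_z\chi_zu_z\Big\|_A\le\Big(\sum_z\|u_z\|_A^2\Big)^{1/2}+C\sum_z\|u_z\|_{H^{\tau-1}}. \tag{14}$$
The same inequality holds with $\|\cdot\|_*$ and $H^{-\tau-1}$.

*Upper bound.* Let $\tilde\mu_z=T_{\prod_i\overline{\beta_i}}\,\mu_z$. This function is in $L_2$. It is supported in $Q_z$, because the adjoint multiplier preserves vanishing on $Q_z$. We have
$$\|\mu_z-\tilde\mu_z\|_*^2+\gamma\|\tilde\mu_z\|_{L_2}^2=\int\Big(\big|1-\textstyle\prod_i\beta_i\big|^2+\gamma\omega\prod_i|\beta_i|^2\Big)\dfrac{|\hat\mu_z|^2}\omega\,d\xi .$$
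The bracket is at most $C\min\{1,\delta^2+|\delta\xi|^2\}$. By Eq. (9), replacing $\mu_z$ by $Lv_z$ changes the square root of the integral by $O(\delta)$. By Eq. (13), the integral therefore equals $\delta(c_\tau\Lambda_z+o(1))$.

The function $\tilde\mu=\sum_z\chi_z\tilde\mu_z$ is supported in $\Omega$, and $\|\mu_z-\tilde\mu_z\|_{H^{-\tau-1}}\le C\delta$. Hence Eq. (14) gives $\mathcal P(\tilde\mu)\le\delta(c_\tau\Lambda+o(1))$.

*Lower bound.* Let $\phi_z=\sum_iT_{1-\overline{\beta_i}}\,v_z$. The functions $T_{\beta_i}v_z$ vanish on $Q_z$. So do the $L_2$ functions $T_{1/\beta_i}v_z$, as one sees by approximating $1/\beta(y)$ by the causal functions $(1-i\epsilon y)^{-\tau}/\beta(y)$.

The first fact and Eq. (13) give
$$\langle\mu_z,\phi_z\rangle=\sum_i\langle Lv_z-g_z,T_{2-2\operatorname{Re}\beta_i}v_z\rangle=\delta(c_\tau\Lambda_z+o(1)).$$
Here the terms with $g_z$ are $O(\delta^{3/2})$, because Lemma 4.1(a) implies
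$$\|T_{2-2\operatorname{Re}\beta_i}v_z\|_{H^{\tau-1}}^2\le C\delta^2\int\min\{1,|\delta\xi|^2\}\,dW_z\le C\delta^3 .$$

Since $1/\beta-\overline\beta=|s|^{2\tau}\overline\beta$, the second fact shows that $\phi_z=T_hv_z$ on $Q_z$, where $h=\sum_i|\delta\ell_i\xi_i|^{2\tau}\overline{\beta_i}$. Again by Eq. (13),
$$\|\phi_z\|_A^2+\frac1\gamma\int_{Q_z}\phi_z^2\le\int\Big(\big|\textstyle\sum_i(1-\beta_i)\big|^2+\dfrac{|h|^2}{\gamma\omega}\Big)dW_z=\delta(c_\tau\Lambda_z+o(1)).$$
We also have $\|\phi_z\|_{H^{\tau-1}}\le C\delta$. For $\phi=\sum_z\chi_z\phi_z$, Eq. (14) therefore gives $\mathcal D(\phi)\ge\delta(c_\tau\Lambda+o(1))$. ∎

### 4.3 A barrier for the optimization

**Theorem 4.3.** *Let $\Omega=[0,1]^d$ with $d\ge2$, let $\lambda>0$, and let Assumption 2.1 hold. For every invertible $A_0$ and every $T\ge1$ there are $R$ and $m_0$ such that the following holds for all $m\ge m_0$.*

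- **(a)** *Every continuous path that starts at $A_0$ and satisfies $\mathcal L_m\le T\mathcal L_m(A_0)$ stays in $\mathcal A_R$. The same holds for sequences whose steps have operator norm at most $1/(2R)$.*
- **(b)** *Uniformly on $\mathcal A_R$ we have $\mathcal L_m(A)\asymp m^{-1-1/(d+2\nu)}$, and $\mathcal L_m$ has a local minimizer in the interior of $\mathcal A_R$.*

*The conclusions persist for all targets in an $H^{\tau+1}$ neighborhood of $f$, where the neighborhood depends on $A_0$ and $T$, and $m_0$ may depend on the target.*

**Proof.** Let $E$ be the minimum-norm extension of the constant 1 from $\Omega$, and let $x_\Omega$ be the center of the cube. Reflection in $x_\Omega$ preserves $\|\cdot\|_A$. The function $E$ is even under this reflection, and $F-f(x_\Omega)E$ is odd. Since $\partial_if=w_iE$ on $\Omega$,
$$\langle\mu,\partial_if\rangle=w_i\langle F,E\rangle_A=w_if(x_\Omega)\|E\|_A^2 .$$
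By Eq. (1), $1=\int E\,d\mathsf P\le\|E\|_A(C/a)^{1/2}$. Lemma 4.1(c) now gives $\sum_zq_{z,i}\ge ca$ for every $i$.

Moreover $|\det A|\ge\sigma_d^d$ and $\sum_i|A^{-\intercal}e_i|\ge1/\sigma_d$. Hence, for every invertible $A$,
$$\Lambda(A)\ge c\,a\,\sigma_d^{-\nu/\tau}\ge c\max\big\{\sigma_d^{-\nu/\tau},\ \sigma_1^{d/(2\tau)}\big\}. \tag{15}$$
The constant in Eq. (15) does not depend on $R$.

Choose $R\ge1$ so that $A_0$ lies in the interior of $\mathcal A_R$, and so that $\Lambda\ge2T\Lambda(A_0)$ on the shell $\mathcal A_{2R}\setminus\operatorname{int}\mathcal A_R$. Lemma 2.4 and Proposition 4.2 apply uniformly on $\mathcal A_{2R}$. They give the order in (b), and they show that $\mathcal L_m>T\mathcal L_m(A_0)$ on the shell for large $m$.

A path, or a sequence with steps as in (a), cannot leave $\mathcal A_R$ without meeting the shell. This proves (a). It also shows that the minimum of $\mathcal L_m$ over $\mathcal A_R$ is attained in the interior.

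Finally, $\Lambda(A)^{1/2}$ is a seminorm in the target, being a limit of rescaled seminorms $\mathcal B_\gamma(A)^{1/2}$. By Eq. (9) it is at most $C\|f\|_{H^{\tau+1}}$ on $\mathcal A_{2R}$. The gap between $A_0$ and the shell, and the positivity of $\Lambda$ on $\mathcal A_{2R}$, therefore survive small perturbations of $f$. ∎

The mechanism is geometric. When $A$ is close to rank one, $A\Omega$ is a thin needle. Lemma 4.1 assigns a definite part of the boundary singularity to every pair of opposite facets, and it prevents this part from concentrating at the tips. As the needle gets thinner, the error layers along its sides occupy a larger fraction of its volume.

## 5 Examples with reduced rank

We now turn to the matrices beyond the barrier. The construction of rank two borrows the combination technique from sparse grids [20].

**Theorem 5.1.** *Let $\lambda>0$ and $f(x)=w_0+w\cdot x$ with $w\ne0$. In each of the following cases there is a matrix $A$, independent of $m$, with $\mathcal L_m(A)\le C\mathcal R_D(m)$.*

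- **(a)** *On the ball, with $\operatorname{rank}A=1$ and $D=(d+1)/2$.*
- **(b)** *On the cube, with $\operatorname{rank}A=1$ and $D=\#\{i:w_i\ne0\}$.*
- **(c)** *On the cube, if $d\ge4$ and all $w_i\neq0$, with $\operatorname{rank}A=2$ and $D=d-\epsilon$ for some $\epsilon>0$ that depends only on $\nu$.*

**Proof.** In (a) and (b), the only nonzero row of $A$ is a multiple of $w$. In (c), the two nonzero rows are multiples of $(w_1,w_2,0,\dots,0)$ and $(0,0,w_3,\dots,w_d)$. We scale the rows so that $A\Omega$ is a translate of $[0,1]^k$, where $k=\operatorname{rank}A$.

The restriction of $\Phi$ to $\mathbb R^k$ is a multiple of the Matérn function with $\tau'=\nu+k/2$. Up to a constant factor in $\gamma$, the quantity $\mathcal B_\gamma(A)$ is thus that of the identity matrix and an affine target on $[0,1]^k$. The density of the projected points satisfies
$$p(y)\ge c\prod_{i=1}^k\big(y_i(1-y_i)\big)^{b_i}.$$
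Here $b_1=D-1$ in (a) and (b), while $(b_1,b_2)=(1,d-3)$ in (c). By Lemma 2.4 and Eq. (12), it suffices to find $\tilde\mu$ with $\mathcal P(\tilde\mu)\le C\gamma^{1/(D+2\nu)}$.

We use Subsection 4.1 in dimension $k$. By Eq. (9), the measures $|\hat\mu_z|^2\omega^{-1}d\xi$ are finite and also satisfy Lemma 4.1(a).

Fix a smooth probability density supported in $(1,2)$. Let $S_\delta^i$ be convolution in the $i$-th variable with its rescaling to $(\delta,2\delta)$, directed into $Q_z$. For $0<\delta\le\delta'\le1$, Lemma 4.1(a) and $2\tau'>1$ give
$$\|(1-S_\delta^i)\mu_z\|_*^2\le C\delta,\qquad\|(1-S_{\delta'}^1)(1-S_{\delta'}^2)\mu_z\|_*^2\le C(\delta')^{2\vartheta},$$
and
$$\|S\mu_z\|_{L_2}^2\le C\delta^{1-2\tau'}$$
whenever $S$ smooths each of the $k$ variables at a scale in $[\delta,1]$. In both constructions below we set $\tilde\mu=\sum_z\chi_z\tilde\mu_z$.

For $k=1$, take $\tilde\mu_z=S_\delta^1\mu_z$. On the support of $\tilde\mu$ we have $1/p\le C\delta^{1-D}$. Hence
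$$\mathcal P(\tilde\mu)\le C\big(\delta+\gamma\,\delta^{1-D-2\nu}\big),$$
and the choice $\delta=\gamma^{1/(D+2\nu)}$ proves (a) and (b).

For $k=2$, put $\delta'=\delta^{1/(2\vartheta)}$ and $\epsilon=1-1/(2\vartheta)>0$. Take
$$\tilde\mu_z=\big(S_\delta^1S_{\delta'}^2+S_{\delta'}^1S_\delta^2-S_{\delta'}^1S_{\delta'}^2\big)\mu_z .$$
Then
$$\mu_z-\tilde\mu_z=\big[(1-S_{\delta'}^1)(1-S_{\delta'}^2)+(1-S_\delta^1)S_{\delta'}^2+S_{\delta'}^1(1-S_\delta^2)\big]\mu_z ,$$
so $\|\mu-\tilde\mu\|_*^2\le C\delta$.

Each term of $\chi_z\tilde\mu_z$ keeps a distance of order at least $\delta$ from one pair of sides of the square, and at least $\delta'$ from the other pair. As $b_1,b_2\ge1$, on its support we have
$$1/p\le C\delta^{2-d}\,\delta/\delta'=C\delta^{2-d+\epsilon}.$$
Hence $\mathcal P(\tilde\mu)\le C(\delta+\gamma\,\delta^{1-d-2\nu+\epsilon})$. The choice $\delta=\gamma^{1/(d-\epsilon+2\nu)}$ proves (c). ∎

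Combining Theorems 3.2, 4.3 and 5.1 gives the following.

**Corollary 5.2.** *Let $\lambda>0$, let Assumption 2.1 hold, and let $m$ be large.*

- **(a)** *On the ball, $\inf_A\mathcal L_m(A)\asymp\mathcal R_{(d+1)/2}(m)$.*
- **(b)** *On the cube, $\inf_{\operatorname{rank}A\le1}\mathcal L_m(A)\asymp\mathcal L_m(I)\asymp\mathcal R_d(m)$. For $d=2$ this is also the order of the infimum over all matrices.*
- **(c)** *On the cube with $d\ge4$, there is $\epsilon'>0$ such that $\mathcal L_m(A)\ge m^{\epsilon'}\inf_{A'}\mathcal L_m(A')$ whenever $\operatorname{rank}A\le1$ or $A$ lies on a continuous descent path from the identity.*

The orientation of the target matters here. For $f(x)=x_1$ on the cube, Theorem 5.1(b) gives the dimension-free bound $C\mathcal R_1(m)$. For $f(x)=x_1+\dots+x_d$, Theorem 3.2 excludes a dimension-free exponent for every choice of matrices.

## 6 Conclusion and outlook

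For Matérn kernels with a fixed Tikhonov parameter, we bounded the expected training loss of two-layered kernels from below over all matrices, using affine targets and noise-free uniform data. The bound is sharp on the ball and on the square. On the cube, large batches confine descent from the identity to matrices of bounded condition number. For $d\ge4$, every near-minimizer of the loss has a rank larger than the dimension of the active subspace.

Several questions remain open. On the cube with $d\ge3$, we have not determined the best exponent over all matrices. The threshold $m_0$ in Theorem 4.3 is not quantified and may be very large. That theorem also does not exclude that a stochastic optimizer with a fixed learning rate eventually crosses the barrier. Finally, it would be interesting to extend the lower bound to unregularized interpolation.
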